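# Why do short-range conditional correlations give shallow neural quantum states?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Soleimanifar, Bergamaschi and Preskill proved that the measurement distribution of an $n$-qubit lattice state has a neural representation of depth $O(\log\log n)$ whenever its conditional mutual information decays exponentially. We give a short, self-contained proof that lowers the depth to three and keeps their bounds on width, memory and error. One entropy identity supplies the factorization for both the feedforward and the recurrent architecture, in every dimension. The feedforward network is then an exact table lookup, applied twice. Separately, we shorten their proof that random shallow one-dimensional circuits have short-range conditional correlations.

## I. Introduction

A neural quantum state stores a wavefunction as a network that maps a bit string $x$ to the amplitude $\psi(x)$ [2]. Yang, Soleimanifar, Bergamaschi and Preskill [1] found a physical condition under which a small network suffices for the distribution $p(x)=|\psi(x)|^2$. The condition is that distant measurement outcomes say little about a region once the nearby outcomes are known.

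Under this condition, $p$ is close to a product of conditional probabilities, each involving few bits. Every factor is a small table, so the task for the network is to multiply table entries. The product is usually exponentially small and has to be computed with small *relative* error.

We do this by rounding the logarithm of each factor to a multiple of $1/N$, with $N$ polynomial in $n$. The product becomes

$$q(x)=e^{-t(x)/N},\qquad t(x)=t_1(x)+\dots+t_n(x),$$

where each $t_k$ is an integer-valued function of a few bits. Since $t$ takes only polynomially many values, the exponential is a small table too. One hidden layer looks up the $t_k$, and a second looks up $q$.

**Result 1.** Short-range conditional correlations imply feedforward and recurrent representations of depth three.

This is Theorem II.2, proved in Appendices A and B. It strengthens the main theorem of [1], which has the same number there. The only outside result used is Pinsker's inequality.

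**Result 2.** Every shallow one-dimensional circuit, measured in a random product basis, has short-range conditional correlations on average.

This supplement is Theorem II.3, proved in Appendix C. It recovers the random-circuit theorem of [1] and is not needed for Result 1.

## II. Short-range conditional correlations and shallow networks

Place $n\ge2$ qubits on a box $\Lambda\subset\mathbb Z^D$ with $D$ fixed, which is the lattice treated in [1, Appendix B]. Let $p$ be the distribution of outcomes in the computational basis. For disjoint $\mathsf A,\mathsf B,\mathsf C\subseteq\Lambda$, the conditional mutual information (CMI) is

$$I(\mathsf A:\mathsf C|\mathsf B)=\mathbb E_{x\sim p}\ln\frac{p(x_{\mathsf A}|x_{\mathsf B},x_{\mathsf C})}{p(x_{\mathsf A}|x_{\mathsf B})}.\tag{1}$$

It vanishes if $\mathsf C$ is empty. By convention, conditioning on an event of probability zero gives the uniform distribution.

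**Definition II.1** (Approximate conditional independence [1, Definition II.1 and Figure 2]). The distribution $p$ is *approximately conditionally independent* if there are constants $c,\xi>0$ such that

$$I(\mathsf A:\mathsf C|\mathsf B)\le n^{c}\,e^{-\operatorname{dist}(\mathsf A,\mathsf C)/\xi}\tag{2}$$

whenever a contiguous part of $\Lambda$ is discarded and the remainder is split into a contiguous region $\mathsf A$, a buffer $\mathsf B$ around it, and the rest $\mathsf C$.

The factor $n^c$ absorbs the prefactor $\operatorname{poly}(|\mathsf A|,|\mathsf C|)$ of [1]. We need (2) only for the $n$ tripartitions listed in (B2). Remark B.4 adapts the proof to the block tripartitions used in the proof of [1]. The two architectures are recalled in Appendix A.

**Theorem II.2** (Depth-three networks from conditional independence). *Let $p$ be approximately conditionally independent, and let $0<\varepsilon\le1$. Put*

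$$\ell=\big\lceil \xi\ln(8n^{c+1}/\varepsilon^2)\big\rceil,\qquad s=(2\ell+1)^D .$$

*There is a network of each of the following kinds that computes a function $q$ with $\sum_x|q(x)-p(x)|\le\varepsilon$:*

1. *a feedforward ReLU network of depth $3$ and width $O(n2^s+n^3/\varepsilon^2)$;*
2. *a recurrent network with $D$-dimensional geometry, at most $s$ bits of memory per cell, and ReLU cells of depth $3$ and width $O(2^s)$.*

*In particular, for $\varepsilon=n^{-a}$ with any fixed $a>0$, the widths are $n^{O(\log^{D-1}n)}$ and the memory is $O(\log^Dn)$.*

The proof in [1] also factorizes $p$ and adds logarithms. It applies Pinsker's inequality to each tripartition and telescopes the errors, with separate derivations for the two architectures. It then expands each local function in Boolean monomials and evaluates these by trees of sawtooth multipliers, which accounts for the depth $\log\log n$. Zero probabilities are marked by an offset and detected by a threshold gate.

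The proof below needs no telescoping, multipliers or threshold gates. It also carries out two steps that [1] leaves implicit: turning the sum of logarithms back into a probability, and checking that the required bits reach each recurrent cell when $D\ge2$.

The ingredients have earlier sources. The entropy identity in Lemma B.1 goes back at least to Chow and Liu [3] for trees, and Zhang and You [4, Lemma 1] state it for local autoregressive models of quantum measurement data. Sampling region by region under CMI decay appears in [5]. Multiplying by table lookup of logarithms is a classical device in circuit complexity [6], and a recent ReLU construction that composes two layers of integer lookups is [7, Appendix I.4]. The snake-ordered recurrent architecture is from [8]. The contribution here is to combine these into a complete constant-depth proof.

### A. Random shallow circuits

Shallow circuits on a chain provide natural examples of CMI decay. Randomness in the measurement basis is already enough to produce it.

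**Theorem II.3** (CMI decay in a random product basis). *Apply any depth-$\tau$ brickwork circuit to a pure product state on an open chain of $d$-dimensional qudits. Rotate each qudit by an independent Haar-random unitary, and measure. Put $g=\max(1,\tau-1)$ and $\xi_0=4g(d+1)^{3g}$. For consecutive intervals $\mathsf A,\mathsf B,\mathsf C$ with $|\mathsf B|\ge6g$,*

$$\mathbb E\,I(\mathsf A:\mathsf C|\mathsf B)\le 2(2+g\ln d)\,e^{-|\mathsf B|/\xi_0}.$$

The proof retains the lightcone reduction of [1] and its use of the top Schmidt coefficient, an idea from [5]. The domain-wall calculation of [1] is replaced by unitary invariance of the Hilbert–Schmidt norm, together with a second-moment identity familiar from local random measurements [9].

## III. Outlook

*Slower decay.* Lemma B.1 and Proposition B.2 assume nothing about geometry or decay rates. Any bound on the sum of the discarded CMIs gives a depth-three network, with first-layer width set by the sizes of the conditioning sets.

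*Phases and training.* Like the theorem of [1], Theorem II.2 concerns the existence of a representation of $|\psi(x)|^2$. It does not address the phases of $\psi$, or whether variational training finds the weights.

## Appendix A: Preliminaries

### 1. Architectures

**Feedforward networks.** A neuron applies $\sigma(z)=\max(0,z)$ to an affine function of the previous layer. The depth counts the layers after the input, and the width is the size of the largest one. All our outputs are nonnegative, so applying $\sigma$ in the output layer changes nothing.

**Recurrent networks.** Sites are visited in *snake order*. If $u,v\in\Lambda$ first differ in coordinate $i$, then

$$u\prec v\quad\Longleftrightarrow\quad(-1)^{v_1+\dots+v_{i-1}}(v_i-u_i)>0.\tag{A1}$$

For $D=1$ this runs from left to right, and for $D=2$ it scans the rows in alternating directions. Consecutive sites are lattice neighbors.

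Each site $v$ has its own feedforward cell. The cell receives the bit $x_w$ and the memory $h_w$ of each lattice neighbor $w\prec v$. From these it computes its memory $h_v$, and from $h_v$ a distribution for $x_v$. The recurrent network represents the product of these distributions.

### 2. Table lookup

**Lemma A.1** (One-layer lookup). *Every function $F:\{0,\dots,T\}\to\mathbb R$ is a linear combination of the $T+3$ neurons $\sigma(t-j)$, $-1\le j\le T+1$. Every real function of $m$ bits is a linear combination of $2^m+2$ neurons acting on those bits.*

*Proof.* For integers $t$ and $j$, the bracket below equals $1$ if $t=j$ and $0$ otherwise. Hence

$$F(t)=\sum_{j=0}^{T}F(j)\,\big[\sigma(t-j+1)-2\sigma(t-j)+\sigma(t-j-1)\big].$$

A function of bits $z_1,\dots,z_m$ is a function of the integer $t=\sum_i2^{i-1}z_i$, which is linear in the bits. ∎

## Appendix B: From decay of CMI to depth-three networks

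### 1. Factorization

Let $\mathsf A_1,\dots,\mathsf A_M$ be any ordered partition of $\Lambda$ into nonempty sets, so that $M\le n$. For each $k$, split $\mathsf A_1\cup\dots\cup\mathsf A_{k-1}$ into two parts $\mathsf B_k$ and $\mathsf C_k$. Define

$$r_k(x)=p(x_{\mathsf A_k}|x_{\mathsf B_k}),\qquad r(x)=\prod_{k=1}^M r_k(x).\tag{B1}$$

**Lemma B.1** (Factorization error, cf. [3, 4]). $\ \|p-r\|_1^2\le2\sum_kI(\mathsf A_k:\mathsf C_k|\mathsf B_k)$.

*Proof.* Summing over $x_{\mathsf A_M},\dots,x_{\mathsf A_1}$ in turn shows that $r$ is a probability distribution. It is positive wherever $p$ is. The chain rule gives $p(x)=\prod_kp(x_{\mathsf A_k}|x_{\mathsf B_k},x_{\mathsf C_k})$, so by (1),

$$\mathbb E_{x\sim p}\ln\frac{p(x)}{r(x)}=\sum_kI(\mathsf A_k:\mathsf C_k|\mathsf B_k).$$

Pinsker's inequality states that the left side is at least $\frac12\|p-r\|_1^2$. ∎

We apply this to single sites in snake order:

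$$\mathsf A_v=\{v\},\qquad \mathsf B_v=\{u\prec v:\|u-v\|_\infty\le\ell\},\qquad \mathsf C_v=\{u\prec v:\|u-v\|_\infty>\ell\}.\tag{B2}$$

The discarded sites form the tail of the snake, which is contiguous. We have $|\mathsf A_v\cup\mathsf B_v|\le s$ and $\operatorname{dist}(\mathsf A_v,\mathsf C_v)>\ell$. Lemma B.1, hypothesis (2) and the choice of $\ell$ give

$$\|p-r\|_1\le\sqrt{2n^{c+1}e^{-\ell/\xi}}\le\varepsilon/2.\tag{B3}$$

It remains to represent $r$ in each architecture.

### 2. Feedforward representation

**Proposition B.2** (Products of local functions). *Let $r=r_1\cdots r_M$ with $M\le n$, where each $r_k:\{0,1\}^n\to[0,1]$ depends on at most $s$ bits. Then a ReLU network of depth $3$ and width $O(n2^s+n^3/\varepsilon^2)$ computes a function $q$ with $\|q-r\|_1\le\varepsilon/2$.*

*Proof.* Let $N=\lceil4n/\varepsilon\rceil$. With $-\ln0=\infty$, define

$$t_k(x)=\min\big\{N^2,\ \lceil-N\ln r_k(x)\rceil\big\},\qquad t=\sum_kt_k,\qquad q=e^{-t/N}.$$

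*The network.* Each $t_k$ depends on at most $s$ bits. By Lemma A.1, $t$ is therefore a linear combination of at most $n(2^s+2)$ neurons, which form the first layer. The second layer consists of the neurons $\sigma(t-j)$ for $-1\le j\le nN^2+1$. Since $t\in\{0,\dots,nN^2\}$, Lemma A.1 expresses $q$ exactly as a linear combination of these. That combination is the output layer.

*The error.* Fix $x$. If every $r_k(x)\ge e^{-N}$, the cap $N^2$ has no effect, and each rounding adds less than $1$ to $t$. Thus $e^{-n/N}r(x)\le q(x)\le r(x)$. Otherwise some $r_k(x)<e^{-N}$, so $t_k(x)=N^2$, and both $q(x)$ and $r(x)$ lie in $[0,e^{-N}]$. In either case,

$$|q(x)-r(x)|\le\frac nN\,r(x)+e^{-N}.$$

Here $r$ is understood to be normalized, as it is in (B1). Summing over $x$ and using $n\ge2$,

$$\|q-r\|_1\le\frac nN+2^ne^{-N}\le\frac\varepsilon4+e^{-3n/\varepsilon}\le\frac\varepsilon4+\frac{\varepsilon}{3n}\le\frac\varepsilon2.\qquad∎$$

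*Proof of Theorem II.2, part 1.* Apply Proposition B.2 to the probability distribution (B1), and add the error (B3). ∎

### 3. Recurrent representation

The memory at $v$ will be the string $x_{\mathsf B_v}$. The next lemma ensures that the earlier neighbors of $v$ can supply it.

**Lemma B.3** (Stepping back along the snake). *If $u\prec v$, then moving a suitable coordinate of $v$ one step toward $u$ gives a site $w$ with $u\preceq w\prec v$.*

*Proof.* When $u_j\ne v_j$, write $v^{(j)}$ for $v$ with coordinate $j$ moved one step toward $u_j$. Let $i$ be the first coordinate where $u$ and $v$ differ. By (A1), $v^{(i)}\prec v$. If $u\preceq v^{(i)}$, take $w=v^{(i)}$.

Otherwise $u\succ v^{(i)}$. Then $u$ and $v^{(i)}$ agree in coordinate $i$, since if they did not, they would compare as $u$ and $v$ do. So they first differ in some coordinate $j>i$. The pairs $(u,v^{(i)})$ and $(v^{(j)},v)$ both first differ in coordinate $j$, in the same direction, but their signs in (A1) are opposite. Hence $v^{(j)}\prec v$. Also $u\prec v^{(j)}$, because $v^{(j)}$ and $v$ share their first $i$ coordinates. Take $w=v^{(j)}$. ∎

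*Proof of Theorem II.2, part 2.* We arrange that $h_v=x_{\mathsf B_v}$, by induction along the snake. For $u\in\mathsf B_v$, the neighbor $w\prec v$ from Lemma B.3 satisfies $u\preceq w$ and $\|u-w\|_\infty\le\ell$. So $u=w$ or $u\in\mathsf B_w$, and $x_u$ is among the inputs of cell $v$.

The first layer of the cell copies these bits into $h_v$, using $\sigma(z)=z$ for bits. By Lemma A.1, a second layer of at most $2^s+2$ neurons and an output layer compute $p(x_v=0|x_{\mathsf B_v})$ and $p(x_v=1|x_{\mathsf B_v})$ exactly. The network therefore represents $r$, and (B3) bounds its error. ∎

**Remark B.4** (Blocks in place of sites). Suppose (2) is granted only for the block tripartitions of [1, Appendix B]. Let the $\mathsf A_k$ be cubes of side $\ell$, truncated at the boundary and taken in snake order. Let $\mathsf B_k$ be the union of the earlier cubes that touch $\mathsf A_k$, diagonally included. Then (B3) and Proposition B.2 apply unchanged, with $s=(3\ell)^D$.

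For the recurrent network, run a chain of single-qubit cells through each cube. The cell at $v\in\mathsf A_k$ stores $x_{\mathsf B_k}$ and the bits of $\mathsf A_k$ already visited, and outputs the conditional distribution of $x_v$ given these. The outputs multiply to $r_k$. Lemma B.3, applied to the lattice of cubes, shows that the first cell of $\mathsf A_k$ can copy $x_{\mathsf B_k}$ from the last cells of the earlier face-adjacent cubes. The theorem thus holds with the same asymptotic bounds, with memory passed between neighboring cubes.

## Appendix C: Conditional independence in shallow 1D circuits

Besides the chain rule for mutual information, we use two standard facts.

- *Holevo's bound.* Outcomes of local measurements on the two halves of a pure state have mutual information at most its entanglement entropy.
- *The Haar second moment.* For Haar-random $W\in U(d)$, we have $\mathbb E\sum_x(W^\dagger|x\rangle\langle x|W)^{\otimes2}=(\mathbb 1+\mathrm{SWAP})/(d+1)$.

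*Proof of Theorem II.3.*

*Step 1: lightcones.* Cut the chain into blocks every $2g$ sites, so that no first-layer gate crosses a cut. Call the $2g$ sites centered on a cut a *window*. A gate in layer $t$ that crosses a cut, or causally follows such a gate, lies within $t-1\le g$ sites of that cut. These gates can be applied last. The circuit thus prepares a product of block states and then applies one unitary to each window.

The interval $\mathsf B$ contains $m\ge|\mathsf B|/(2g)-2\geq1$ whole windows. Let $\mathsf M$ be their union, and let $\mathsf X$ and $\mathsf Y$ be all the sites to its left and right. The chain rule and Holevo's bound give

$$I(\mathsf A:\mathsf C|\mathsf B)\le I(\mathsf X:\mathsf Y|\mathsf M)\le\mathbb E_{x_{\mathsf M}}S(\rho_{\mathsf X|x_{\mathsf M}}).\tag{C1}$$

*Step 2: one window.* Process the windows of $\mathsf M$ from left to right. In each, apply its unitary $U$, then its product $W$ of random rotations, and measure.

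Just before a window is processed, its left half shares a pure state $\sum_k\sqrt{\lambda_k}|k\rangle|k\rangle$ with $\mathsf X$, where $\lambda_1$ is the largest Schmidt weight. Its right half belongs to a fresh block state $|a\rangle$ and has some reduced state $\omega$. Put $\phi_{x,k}=\langle x|WU|k\rangle|a\rangle$, a vector on the rest of that block. For each $k$, we have $\sum_x\|\phi_{x,k}\|^2=1$.

Outcome $x$ leaves the rest of the block in the unnormalized state $\sum_k\lambda_k\phi_{x,k}\phi_{x,k}^\dagger$. Bound its top eigenvalue from below by testing in the direction of $\phi_{x,1}$, whose norm is at most $1$. The new top Schmidt weight $\lambda_1'$ then satisfies

$$\mathbb E_x\lambda_1'\ge\lambda_1+\sum_{k>1}\lambda_k\sum_x|\langle\phi_{x,1},\phi_{x,k}\rangle|^2 .$$

The inner product equals $\langle x|WZW^\dagger|x\rangle$, where $Z=U(|k\rangle\langle1|\otimes\omega)U^\dagger$. Whatever $U$ is, $\|Z\|_2^2=\operatorname{tr}\omega^2\ge d^{-g}$. Apply the Haar second moment on each qudit, and expand over the subsets $\mathsf Q$ of the window that carry a SWAP:

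$$\mathbb E_W\sum_x|\langle x|WZW^\dagger|x\rangle|^2=\frac{\sum_{\mathsf Q}\|\operatorname{tr}_{\mathsf Q^c}Z\|_2^2}{(d+1)^{2g}}\ge\frac{\|Z\|_2^2}{(d+1)^{2g}}\ge\eta:=(d+1)^{-3g}.$$

Hence $\mathbb E(1-\lambda_1')\le(1-\eta)(1-\lambda_1)$.

*Step 3: iteration.* The rotations in different windows are independent. After $m$ windows, the deficit $\delta=1-\lambda_1$ therefore satisfies $\mathbb E\delta\le e^{-\eta m}$. The Schmidt rank is at most $d^g$. Since the binary entropy of $\delta$ is at most $2\sqrt\delta$, the entropy in (C1) is at most $(2+g\ln d)\sqrt\delta$. Finally, $\mathbb E\sqrt\delta\le e^{-\eta m/2}\le2e^{-|\mathsf B|/\xi_0}$. ∎

To recover [1, Theorem II.3], note that Haar-random gates absorb the final rotations. A qudit met by no gate is independent of the others and does not affect the CMI. Also $\xi_0\le(4d)^{3\tau}$.

Fix $a>0$, and divide the chain into intervals $\mathsf A_i$ of length $L\ge c_0(4d)^{3\tau}\log(n\tau\log d)$. For $j>i+1$, let $\mathsf B_{ij}$ be the sites between $\mathsf A_i$ and $\mathsf A_j$. By Markov's inequality and a union bound, with probability at least $1-n^{-a}$ all such pairs satisfy

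$$I(\mathsf A_i:\mathsf A_j|\mathsf B_{ij})\le2n^{a+2}(2+g\ln d)\,e^{-|\mathsf B_{ij}|/\xi_0}\le e^{-|\mathsf B_{ij}|/(2\xi_0)}\le n^{-a},$$

provided $c_0$ is large enough in terms of $a$.
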